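\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\begin{center}{\Large\bf
Gated-Service Polling Systems with Multiple Servers

\smallskip

and Load-Proportional Routing,

\smallskip

with an Application to Batch-Service Queues

}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
\textbf{Abstract}

\noindent
We study a gated-service polling system with several queues and several
independently moving servers, each of which chooses its next queue at
random in proportion to the loads. For Poisson arrivals and exponential
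services and vacations with a common mean, we obtain a product-form
stationary distribution and the exact system delay distribution. For
MAP arrivals, non-arithmetic service times, and vacations with a
bounded hazard rate, all with finite moments, we prove a gamma
heavy-traffic limit for the workload and find the limiting mean delay
at every queue. For almost every load vector, we also obtain the
limiting delay distribution and show that the work is spread uniformly
over the queues and the servers. The results carry over to
multiple-server batch-service queues with size-dependent service times.

\section{Introduction}

We study $N \geq 2$ queues attended by $c \geq 2$ identical servers.
Queue $j$ is fed by a Markovian arrival process (MAP) with
representation $(\gamma\bm{C}_j,\gamma\bm{D}_j)$, where $0<\gamma<1$ and
$\bm{C}_j+\bm{D}_j$ is an irreducible generator with stationary vector
$\bm{\pi}_j$. Its service times are i.i.d.\ copies of $H_j$. With
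$\bm{e}$ a column vector of ones, let
\[
\lambda_j=\bm{\pi}_j\bm{D}_j\bm{e},
\qquad
b_j=\lambda_j\E[H_j]>0,
\qquad
\mbox{normalized so that } \sum_{j=1}^N b_j=c.
\]
The total load is then $\rho=\gamma c$, and the share of queue $j$ is
$p_j=b_j/c$. We write
\[
\eps=c-\rho,\qquad d=N+c-1 .
\]
Each server repeats the following \textit{round}.
\begin{itemize}
\item[(i)] It polls queue $j$ with probability $p_j$ and takes all the
customers there who have not yet been taken by a server.
\item[(ii)] It serves these customers, if any, in order of arrival.
\item[(iii)] It takes a vacation (switchover time), at the end of which
its next round begins.
\end{itemize}
Vacation lengths are i.i.d.\ copies of $V$. The arrival processes,
service times, vacations, and choices of queues are all independent.
Servers never wait for each other, and several of them may be serving
customers of the same queue.

With one server and Poisson arrivals, gated-service systems are solved
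by branching processes \cite{Resing93}. Takine \cite{Takine26} recently
solved the single-vacation queue in this way and applied the solution
to the batch-service model of a GPU server \cite{Inoue21}. He also
explained why the method fails for MAP arrivals. Single-server random
polling is analyzed in \cite{Boxma89,Kleinrock88}, and Bessel and gamma
heavy-traffic limits for single-server polling are obtained in
\cite{Coffman98,Mei07}.

With several servers, the branching structure is lost even for Poisson
arrivals, because the time between two pollings of a queue is decided
by a race among the servers. Borst \cite{Borst95} solved some systems
whose servers are coupled and move together. Independently moving
servers have been treated by approximations \cite{Borst98,Morris84},
and Borst and van der Mei \cite{Borst98}, who consider cyclic routing,
note that such systems ``appear to completely defy the derivation of
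exact waiting-time results.'' We know of no earlier exact delay formula
or heavy-traffic limit theorem for gated service with several queues
and several independently moving servers.

We show that both are available under the routing rule (i). The exact
solution is for the exponential case. The heavy-traffic results, in
which $\gamma\uparrow1$ with everything else fixed, hold under the
following assumption. It covers all phase-type distributions without an
atom at zero.

\begin{assumption}\label{ass}
Each $H_j$ is non-arithmetic. The vacation length $V$ has an almost
everywhere continuous density $v$ with $v(x)\leq\kappa\Pr(V>x)$ for
some $\kappa<\infty$. All moments of $H_j$ and $V$ are finite.
\end{assumption}

Let $A_j(u)$ denote the work brought in $(0,u]$ by the MAP
$(\bm{C}_j,\bm{D}_j)$, and let
\[
\sigma_j^2=\lim_{u\to\infty}\frac{\mathrm{Var}[A_j(u)]}{u},
\qquad
\sigma^2=\sum_{j=1}^N\sigma_j^2 .
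\]
For Poisson arrivals, $\sigma_j^2=\lambda_j\E[H_j^2]$. We prove that,
for every load vector, the stationary system delay $D_j$ at queue $j$
satisfies
\begin{equation}
\lim_{\rho\uparrow c}\,(c-\rho)\E[D_j]
=
\Big(1+\frac{1}{b_j}\Big)
\frac{\sigma^2+2c(N+c-1)\E[V]}{2(N+c)},
\label{eq:mean}
\end{equation}
and that the scaled workload has a gamma limit. We call the load vector
\textit{generic} if $p_2,\ldots,p_N$ are algebraically independent over
the rationals; almost every load vector is generic. For generic loads,
we also determine the limiting distributions of the delay and of the
whole workload vector.

The key step is to show that the $N$ queues and the other $c-1$ servers,
as seen by a polling server, become exchangeable in heavy traffic. It
rests on the approximate invariance of Lebesgue measure, a property
known for deterministic switched arrival systems
\cite{Chase93,Schurmann95}. The idea of deducing a symmetry from small
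entropy production is borrowed from the theory of hydrodynamic limits
\cite{Guo88}. The moment calculation that follows it is an instance of
the drift method \cite{Eryilmaz12}.

Section \ref{sec:exact} treats the exponential case and Section
\ref{sec:heavy} treats heavy traffic. Section \ref{sec:batch} applies the
results to batch service, and Section \ref{sec:remarks} discusses the
restrictions on routing and loads.

\section{Queue length and system delay distributions in the exponential case}
\label{sec:exact}

In this section, arrivals are Poisson, and $V$ and all $H_j$ are
exponential with the same rate $\mu$. Thus $\lambda_j=c\mu p_j$. Let
$Q_j$ denote the number of customers at queue $j$ not yet taken by a
server, and let $G_i$ denote the number of customers held by server
$i$. Server $i$ is on vacation exactly when $G_i=0$.

\begin{theorem}\label{thm:exact}
In the exponential case, the system is stable for every $\rho<c$. In
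steady state, $Q_1,\ldots,Q_N,G_1,\ldots,G_c$ are independent, each
equal to $k$ with probability $(1-\gamma)\gamma^k$ ($k=0,1,\ldots$).
Departures from the system form a Poisson process, and
\begin{equation}
\E[e^{-sD_j}]
=
\frac{\theta_j}{s+\theta_j}\cdot\frac{\mu(1-\gamma)}{s+\mu(1-\gamma)},
\qquad
\theta_j=p_j\mu\eps .
\label{eq:exact}
\end{equation}
\end{theorem}

\begin{proof}
The vector $(\bm{Q},\bm{G})$ is an irreducible Markov chain with the
following transitions. $Q_j$ increases by one at rate $\gamma c\mu p_j$.
If $G_i>0$, it decreases by one at rate $\mu$. If $G_i=0$, the values
of $Q_j$ and $G_i$ are interchanged at rate $\mu p_j$. Counting
interchanges that leave the state unchanged, the total rate out of each
state is $\gamma c\mu+c\mu$.

Give each state the weight $\gamma^{n}$, where $n$ is its number of
customers. The flow into a state $(\bm{q},\bm{g})$, divided by its
weight, is
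\[
\sum_{j=1}^N c\mu p_j\one_{\{q_j>0\}}
+\sum_{i=1}^c\gamma\mu
+\sum_{j=1}^N\sum_{i=1}^c\mu p_j\one_{\{q_j=0\}}
=c\mu+\gamma c\mu .
\]
This proves stability and the product form. In the time-reversed chain,
the reversals of departures occur at total rate $\gamma c\mu$ in every
state, so departures are Poisson.

Let $\widehat{I}$ and $\widetilde{I}$ denote the age and the residual
life of the interval between pollings of queue $j$. Arrivals at queue
$j$ within this interval do not affect its length. Hence, given
$(\widehat{I},\widetilde{I})$, $Q_j$ is Poisson with mean
$\gamma\lambda_j\widehat{I}$, and
\[
\E\big[e^{-\gamma\lambda_j(1-z)\widehat{I}}\,\big]
=\frac{1-\gamma}{1-\gamma z}.
\]
It follows that $\widehat{I}$ is exponential with rate
$\lambda_j(1-\gamma)=\theta_j$. The interval between pollings then has
the same exponential distribution, so $\widehat{I}$ and $\widetilde{I}$
are i.i.d. In particular, $\widetilde{I}$ and $Q_j$ are independent. By
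PASTA, $D_j$ is distributed as $\widetilde{I}$ plus $Q_j+1$ service
times, which gives (\ref{eq:exact}).
\end{proof}

\section{Workload and system delay distributions in heavy traffic}
\label{sec:heavy}

In this section, Assumption \ref{ass} holds and $\eps\leq1/2$.
Constants $C$ may depend on the order of the moment under
consideration, but not on $\eps$. We write $\|\cdot\|_q$ for the $L^q$
norm and $|\bm{y}|$ for the sum of the coordinates of
$\bm{y}\geq\bm{0}$.

Let $t_n$ denote the $n$th polling epoch, counting all servers, and let
$g_n=t_{n+1}-t_n$. Let $J_n$ denote the queue polled at $t_n$ and $S_n$
the length of the round that starts then. Just before $t_n$, we define
\begin{align*}
x_{n,j}&=\gamma b_j\times(\mbox{the time since queue $j$ was last polled}),\\
\phi_{n,j}&=\mbox{the phase of MAP $j$ when queue $j$ was last polled},
\end{align*}
and we let $r_{n,1},\ldots,r_{n,c-1}$ denote the remaining round
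lengths of the other servers, listed in uniformly random order. Put
\[
\bm{Y}_n=(\bm{x}_n,\bm{r}_n)\in\R_+^d,
\qquad
W_n=|\bm{Y}_n|,
\qquad
X_n=|\bm{x}_n| .
\]

Customers who have not been taken have not yet influenced the servers.
Therefore $\{(\bm{\phi}_n,\bm{Y}_n)\}$ is a Markov chain. Given its
state and $J_n=j$, we run the MAP $(\bm{C}_j,\bm{D}_j)$ from phase
$\phi_{n,j}$ for time $x_{n,j}/b_j$. Its final phase is
$\phi_{n+1,j}$, and
\begin{gather}
S_n=A_j(x_{n,j}/b_j)+V_n,
\qquad
g_n=\min(S_n,r_{n,1},\ldots,r_{n,c-1}),
\notag\\
x_{n+1,l}=x_{n,l}\one_{\{l\neq j\}}+\gamma b_lg_n,
\quad l=1,\ldots,N.
\label{eq:dynamics}
\end{gather}
To get $\bm{r}_{n+1}$, subtract $g_n$ from each of
$S_n,r_{n,1},\ldots,r_{n,c-1}$, delete one zero, and reorder at random.
In particular,
\begin{equation}
W_{n+1}=W_n+S_n-x_{n,J_n}-\eps g_n,
\qquad
X_{n+1}=X_n-x_{n,J_n}+\rho g_n .
\label{eq:WX}
\end{equation}

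We recall some standard facts on Markov additive processes. Let
$\bm{h}_j$ solve
$(\bm{C}_j+\bm{D}_j)\bm{h}_j=b_j\bm{e}-\E[H_j]\bm{D}_j\bm{e}$. If
$\phi(u)$ is the phase at time $u$, then
$A_j(u)-b_ju+h_j(\phi(u))-h_j(\phi(0))$ is a martingale. Its variance is
$\sigma_j^2u+O(1)$, its maximum modulus over $[0,u]$ has $L^q$ norm at
most $C(1+u)^{1/2}$, and it obeys the strong law and the central limit
theorem. Here $\sigma_j^2\geq\lambda_j\mathrm{Var}[H_j]>0$. Thus
$W'_n=W_n+\sum_jh_j(\phi_{n,j})$ satisfies
\begin{equation}
W'_{n+1}=W'_n+\xi_n-\eps g_n,
\label{eq:W'}
\end{equation}
where, conditionally on the state and on $J_n=j$,
\begin{equation}
\E[\xi_n]=\E[V],
\qquad
\E[\xi_n^2]=\frac{\sigma_j^2}{b_j}x_{n,j}+O(1),
\qquad
\|\xi_n\|_q\leq C(1+x_{n,j})^{1/2}.
\label{eq:xi}
\end{equation}

We start from a crude bound, which is proved in Appendix
\ref{app:stability}.

\begin{lemma}\label{lem:stability}
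The chain $\{(\bm{\phi}_n,\bm{Y}_n)\}$ has a unique stationary
distribution. Under it, $\E[W_0^k]\leq C\eps^{-C}$ for each $k$.
\end{lemma}

From now on the chain is stationary. By (\ref{eq:W'}) and
(\ref{eq:xi}),
\begin{equation}
\E[g_0]=\E[V]/\eps .
\label{eq:gap}
\end{equation}
The time-stationary system is obtained by Palm inversion
\cite{Baccelli03}, and its polling rate is $\eps/\E[V]$. Let
$m_a=\E[(1+W_0)^a]$. Since $W_0\geq r_{0,1}\geq g_0$, Jensen's
inequality gives
\begin{equation}
m_k\geq(\E[V]/\eps)^k,
\qquad
m_a\leq m_k^{a/k}\leq C\eps^{k-a}m_k,
\qquad k\geq1,\ 0\leq a\leq k.
\label{eq:m}
\end{equation}

Let $\bm{Z}$ denote the vector $\bm{Y}_0$ with $x_{0,J_0}$ replaced by
$S_0$, so that $|\bm{Z}|=W_1+\eps g_0$. For a fixed integer $k\geq1$,
we use the weights
\[
w_n=(1+W_n)^k,\qquad \tilde{w}=(1+|\bm{Z}|)^k .
\]
By (\ref{eq:xi}), $\E|\tilde{w}-w_0|\leq Cm_{k-1/2}$. Also
$0\leq\tilde{w}-w_1\leq k\eps\tilde{w}$. Hence (\ref{eq:m}) yields
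\begin{equation}
\E|\tilde{w}-w_0|+\E|\tilde{w}-w_1|\leq C\eps^{1/2}m_k .
\label{eq:weights}
\end{equation}

The next lemma says that short rounds are rare. Its proof is in
Appendix \ref{app:short}.

\begin{lemma}\label{lem:short}
For each $k\geq1$ and $K<\infty$,
$\E[w_0\one_{\{S_0\leq K\}}]=o(m_k)$ as $\eps\to0$.
\end{lemma}

Let $\Lambda$ denote the product of $\bm{\pi}_1,\ldots,\bm{\pi}_N$ and
Lebesgue measure on $\R_+^d$.

\begin{lemma}\label{lem:density}
The stationary distribution has a density $f$ with respect to
$\Lambda$, and $L_n=\log f(\bm{\phi}_n,\bm{Y}_n)$ satisfies
$\|L_n\|_q\leq C\log(1/\eps)$ for each $q$.
\end{lemma}

\begin{proof}
Consider the time-stationary system with the filtration generated by
the arrivals, departures, and pollings that have already occurred.
Every polling is the end of a vacation, so the point process $\{t_n\}$
has stochastic intensity at most $c\kappa$. By successive conditioning,
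its factorial moment measure of order $d+1$ is at most
$(c\kappa)^{d+1}$ times Lebesgue measure.

Up to the factors $\gamma b_j$, the coordinates of $\bm{Y}_n$ are the
distances from $t_n$ to $d$ other, distinct polling epochs. These are
the last pollings of the $N$ queues and the next pollings of the other
$c-1$ servers. Campbell's formula therefore gives
$(\eps/\E[V])\Pr(\bm{Y}_0\in B)\leq C\,\mathrm{Leb}(B)$ for all Borel
sets $B$. Thus $f$ exists and $f\leq C/\eps$.

For the lower tail, Lemma \ref{lem:stability} gives, for $t,R>0$,
\[
\Pr(L_0\leq-t)\leq e^{-t}R^d+\Pr(W_0>R)\leq e^{-t}R^d+C\eps^{-C}/R .
\]
Taking $R=e^{t/(2d)}$ completes the proof.
\end{proof}

We now prove that queues and servers become exchangeable.

\begin{theorem}\label{thm:exchange}
Let $F$ be a homogeneous polynomial of degree $k\geq1$ on $\R^d$, and
let $\tau$ be any permutation of the $d$ coordinates. Under Assumption
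\ref{ass},
\[
\E[F(\bm{Y}_0)]-\E[F(\tau\bm{Y}_0)]=o(m_k),\qquad \eps\to0 .
\]
\end{theorem}

\begin{proof}
We split one transition of the chain into two steps,
\[
(\bm{\phi}_0,\bm{Y}_0)\ \longrightarrow\
\hat{Z}=(J_0,\bm{\phi}_1,\bm{Z})\ \longrightarrow\
(\bm{\phi}_1,\bm{Y}_1),
\]
and follow the density through each. On the range of $\hat{Z}$, we use
the reference measure $\tilde{\Lambda}=\bm{p}\otimes\Lambda$.

\smallskip
\noindent\textit{The first step.}
Let $\bm{P}_j=(-\bm{C}_j)^{-1}\bm{D}_j$. For the MAP
$(\bm{C}_j,\bm{D}_j)$ started from $\bm{\pi}_j$, the mean time spent in
phase $l$ with exactly $n$ arrivals so far is
$[\bm{\pi}_j\bm{P}_j^n(-\bm{C}_j)^{-1}]_l$. Therefore the first step
carries $\Lambda$ to a measure whose $\tilde{\Lambda}$-density at
$(j,\bm{\phi},\bm{z})$ is $u_j(z_j,\phi_j)$, where
\[
u_j(s,l)=\frac{b_j}{\pi_{j,l}}\sum_{n=0}^{\infty}
\big[\bm{\pi}_j\bm{P}_j^n(-\bm{C}_j)^{-1}\big]_l\,(H_j^{*n}*v)(s).
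\]
Here $H_j^{*n}$ is the $n$-fold convolution of the service time
distribution. The function $u_j$ does not depend on $\eps$.

The stochastic matrix $\bm{P}_j$ has the unique stationary vector
$\bm{\pi}_j\bm{D}_j/\lambda_j$. So the bracketed coefficients are
asymptotically periodic in $n$, with average $\pi_{j,l}/\lambda_j$.
By Assumption \ref{ass}, $v$ is directly Riemann integrable. The key
renewal theorem \cite[Chapter V]{Asmussen03} then says that, for
integers $a\geq1$ and $i\geq0$, the sum $\sum_n(H_j^{*(an+i)}*v)(s)$ is
bounded and tends to $1/(a\E[H_j])$ as $s\to\infty$. Taking $a$ to be
the period, we obtain
\begin{equation}
\sup_s u_j(s,l)<\infty,
\qquad
\lim_{s\to\infty}u_j(s,l)=\frac{b_j}{\lambda_j\E[H_j]}=1 .
\label{eq:renewal}
\end{equation}

Let $\tilde{f}$ denote the $\tilde{\Lambda}$-density of $\hat{Z}$, and
put $u=u_{J_0}(S_0,\phi_{1,J_0})$. Dividing the stationary distribution
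by $f$ gives a measure dominated by $\Lambda$. Hence
\[
\E\bigg[\tilde{w}\,\frac{\tilde{f}(\hat{Z})}{u\,f(\bm{\phi}_0,\bm{Y}_0)}\bigg]
\leq\int(1+|\bm{z}|)^k\tilde{f}\,\dd\tilde{\Lambda}=\E[\tilde{w}] .
\]
Since $\log t\leq t-1$, this implies
\begin{equation}
\E[\tilde{w}\log\tilde{f}(\hat{Z})]
\leq\E[\tilde{w}L_0]+\E[\tilde{w}\log^+u].
\label{eq:step1}
\end{equation}

\smallskip
\noindent\textit{The second step.}
For each $j$, let $\bar{f}(j,\bm{\phi},\bm{z})$ denote the average of
$\tilde{f}(j,\bm{\phi},\bm{z})$ over all permutations of the $c$
coordinates $z_j,z_{N+1},\ldots,z_d$. The second step treats these
coordinates symmetrically, so it sends $\tilde{f}$ and $\bar{f}$ to the
same distribution.

Starting from $\bar{f}$, list first the minimum $g$ of these $c$
coordinates and then the others in random order. The resulting density
is $c\bar{f}$, on the region where the first entry is the smallest. By
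(\ref{eq:dynamics}), $\bm{Y}_1$ is now obtained by a linear bijection
with Jacobian $\gamma b_j$. Its image is the region where $x_l/b_l$ is
smallest for $l=j$, and for different $j$ these regions are disjoint up
to null sets. Consequently, almost surely,
\begin{equation}
f(\bm{\phi}_1,\bm{Y}_1)
=\frac{c\,p_{J_0}}{\gamma b_{J_0}}\,\bar{f}(\hat{Z})
=\frac{\bar{f}(\hat{Z})}{\gamma}.
\label{eq:step2}
\end{equation}

\smallskip
\noindent\textit{Entropy balance.}
Combining (\ref{eq:step1}) and (\ref{eq:step2}), we have
\begin{equation}
\E\bigg[\tilde{w}\log\frac{\tilde{f}(\hat{Z})}{\bar{f}(\hat{Z})}\bigg]
\leq
\E[\tilde{w}(L_0-L_1)]+\E[\tilde{w}\log^+u]+\E[\tilde{w}]\log\frac1\gamma .
\label{eq:entropy}
\end{equation}
The last term is $o(m_k)$ because $\gamma\to1$. The middle term is
$o(m_k)$ by (\ref{eq:weights}), (\ref{eq:renewal}), and Lemma
\ref{lem:short}. By stationarity, $\E[w_0L_0]=\E[w_1L_1]$, so the first
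term equals
\[
\E[(\tilde{w}-w_0)L_0]+\E[(w_1-\tilde{w})L_1].
\]
In each of these expectations, the event $\{|L_n|\leq\eps^{-1/4}\}$
contributes at most $C\eps^{1/4}m_k$, by (\ref{eq:weights}). By Lemma
\ref{lem:density}, its complement has probability $O(\eps^q)$ for every
$q$. The complement therefore contributes $O(1)$, by H\"older's
inequality and Lemma \ref{lem:stability}. So the right-hand side of
(\ref{eq:entropy}) is $o(m_k)$.

The left-hand side of (\ref{eq:entropy}) is the relative entropy of two
measures with the same total mass $\E[\tilde{w}]\sim m_k$. Pinsker's
inequality gives
\[
\int(1+|\bm{z}|)^k\,|\tilde{f}-\bar{f}|\,\dd\tilde{\Lambda}=o(m_k).
\]
Let $\tau$ be the transposition of coordinates $j\leq N$ and $N+i$,
where $1\leq i\leq c-1$. It leaves $\bar{f}(j,\cdot,\cdot)$ invariant,
so
\[
\E\big[\one_{\{J_0=j\}}\big(F(\bm{Z})-F(\tau\bm{Z})\big)\big]=o(m_k).
\]
Replacing $\bm{Z}$ by $\bm{Y}_0$ costs $O(m_{k-1/2})=o(m_k)$, and $J_0$
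is independent of $\bm{Y}_0$. This proves the theorem for these
transpositions, and they generate all permutations.
\end{proof}

Exchangeability is enough to find the limit of $W_0$. Let $\Gamma_a$
denote a gamma random variable with shape $a$ and scale $\sigma^2/2$,
and let
\[
\alpha=\frac{2cd\,\E[V]}{\sigma^2}.
\]
The symbol $\Rightarrow$ stands for convergence in distribution
together with convergence of all moments, as $\eps\to0$.

\begin{lemma}\label{lem:gamma}
We have $\eps W_0\Rightarrow\Gamma_\alpha$. Moreover, for each
$k\geq1$,
\begin{equation}
\E[W_0^{k-1}g_0]\sim\frac{m_k}{cd}.
\label{eq:Wg}
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{thm:exchange} and (\ref{eq:m}),
\begin{equation}
\E[W_0^{k-1}x_{0,j}]\sim m_k/d,\qquad j=1,\ldots,N.
\label{eq:Wx}
\end{equation}
Stationarity gives $\E[W_1^{k-1}X_1]=\E[W_0^{k-1}X_0]$. Since
$|W_1^{k-1}-W_0^{k-1}|X_1\leq|w_1-w_0|$, we get
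$\E[W_0^{k-1}(X_1-X_0)]=o(m_k)$ from (\ref{eq:weights}). Now
(\ref{eq:Wg}) follows from (\ref{eq:WX}) and (\ref{eq:Wx}). For $k=1$,
comparison with (\ref{eq:gap}) gives
$\eps m_1\to cd\,\E[V]=\alpha\sigma^2/2$.

For $k\geq2$, we expand $\E[(W'_1)^k]=\E[(W'_0)^k]$ by (\ref{eq:W'}).
Using (\ref{eq:xi}), $g_0\leq W_0$, and $W'_0=W_0+O(1)$, we obtain
\begin{align*}
\eps\E[W_0^{k-1}g_0]
&=\E[V]m_{k-1}
+\frac{k-1}{2}\sum_{j=1}^N\frac{p_j\sigma_j^2}{b_j}\E[W_0^{k-2}x_{0,j}]
\\
&\qquad{}+O\big(m_{k-3/2}+\eps m_{k-1/2}+\eps^2m_k\big).
\end{align*}
By (\ref{eq:m}), the error is $o(m_{k-1})+o(\eps m_k)$. Substituting
(\ref{eq:Wg}), (\ref{eq:Wx}), and $p_j/b_j=1/c$ yields
\[
\frac{\eps m_k}{m_{k-1}}\to cd\,\E[V]+\frac{(k-1)\sigma^2}{2}
=\frac{\sigma^2}{2}(\alpha+k-1).
\]
Hence $\eps^km_k\to\E[\Gamma_\alpha^k]$ for every $k$. The gamma
distribution is determined by its moments, so the lemma follows.
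\end{proof}

Next we ask how $W_0$ is divided among the coordinates. Let $\bm{Y}^*$
be any subsequential limit in distribution of $\eps\bm{Y}_0$. By Lemma
\ref{lem:gamma}, all moments converge along the subsequence, and they
determine the distribution of $\bm{Y}^*$. By Theorem
\ref{thm:exchange}, the homogeneous polynomials
\[
\psi_k(\bm{a})=\E[(\bm{a}\cdot\bm{Y}^*)^k],\qquad\bm{a}\in\R^d,
\]
are symmetric.

Number the servers in uniformly random order. Let
$\bm{\zeta}(t)\in\R_+^{N+c}$ consist of the $N$ times since the last
pollings, multiplied by $\gamma b_j$, followed by the $c$ remaining
round lengths. Between pollings, $\bm{\zeta}(t)$ moves with velocity
$(\gamma b_1,\ldots,\gamma b_N,-1,\ldots,-1)$. Suppose that
$\bm{s}\in\R^{N+c}$ satisfies
\begin{equation}
\sum_{j=1}^Nb_js_j=\sum_{i=1}^cs_{N+i}.
\label{eq:plane}
\end{equation}
Then $\bm{s}\cdot\bm{\zeta}(t_1-)-\bm{s}\cdot\bm{\zeta}(t_0+)=O(\eps g_0)$.

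The vector $\bm{\zeta}(t_0+)$ has a zero in position $J_0$. Its other
coordinates are those of $\bm{Z}$, in an order independent of
$\bm{Y}_0$, and $\eps(\bm{Z}-\bm{Y}_0)\to\bm{0}$ in every $L^q$. The
vector $\bm{\zeta}(t_1-)$ is distributed as $\bm{Y}_1$ with a zero
inserted at an independent, uniformly chosen server position. Comparing
the $k$th moments of $\eps\bm{s}\cdot\bm{\zeta}$ at these two instants,
we find that $\psi=\psi_k$ solves
\begin{equation}
\sum_{j=1}^Nb_j\,\psi(\bm{s}_{-j})=\sum_{i=1}^c\psi(\bm{s}_{-(N+i)})
\quad\mbox{for all $\bm{s}$ satisfying (\ref{eq:plane})},
\label{eq:functional}
\end{equation}
where $\bm{s}_{-l}$ is $\bm{s}$ with its $l$th coordinate deleted.

Let $\chi_k$ denote the sum of all monomials of degree $k$ in its
arguments.

\begin{lemma}\label{lem:unique}
If $k\leq2$ or the load vector is generic, the symmetric homogeneous
polynomials of degree $k$ that solve (\ref{eq:functional}) are exactly
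the multiples of $\chi_k$.
\end{lemma}

\begin{proof}
The identity
$\chi_k(\bm{s}_{-l})=\chi_k(\bm{s})-s_l\chi_{k-1}(\bm{s})$ shows that
$\chi_k$ is a solution. This settles $k=1$. For $k=2$, the symmetric
polynomials are spanned by $\chi_2$ and $\sum_la_l^2$. The latter
violates (\ref{eq:functional}) when $s_{N+1}=1$, $s_{N+2}=-1$, and the
other coordinates vanish.

For general $k$, we must show that (\ref{eq:functional}) and
$\psi(1,\ldots,1)=0$ force $\psi=0$. Eliminate $s_{N+c}$ by
(\ref{eq:plane}) and $b_1$ by $\sum_jb_j=c$. The two conditions become
a linear system for the coefficients of $\psi$, whose matrix has
entries in $\mathbb{Q}[b_2,\ldots,b_N]$. It suffices to prove that this
matrix has full column rank at $b_2=\cdots=b_N=0$. Indeed, one of its
maximal minors is then a nonzero polynomial with rational coefficients,
which cannot vanish at a generic load vector.

At $\bm{b}=(c,0,\ldots,0)$, equation (\ref{eq:functional}) and symmetry
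have the following meaning. Choose any $c$ coordinates of
$\bm{a}\in\R^d$. Then $\psi(\bm{a})$ is the average of $\psi$ over the
$c$ points obtained by replacing one chosen coordinate by the mean of
the chosen coordinates.

Among the maximizers of $|\psi|$ on $[-1,1]^d$, let $\bm{a}$ have the
least Euclidean norm. The $c$ points just described lie in the cube, so
they are maximizers too. The average of their squared norms is the
squared norm of $\bm{a}$ minus the variance of the chosen coordinates.
This variance must therefore vanish for every choice. As $c\geq2$,
$\bm{a}$ is a multiple of $(1,\ldots,1)$. Thus $\psi(\bm{a})=0$, and
$\psi=0$.
\end{proof}

Let $\bm{\Delta}_n$ be uniform on the simplex
$\{\bm{y}\in\R_+^n:|\bm{y}|=1\}$. The random variables appearing in a
limit below are always taken to be independent. We have
$\E[(\bm{a}\cdot\bm{\Delta}_d)^k]=\chi_k(\bm{a})/\chi_k(1,\ldots,1)$,
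while $\psi_k(1,\ldots,1)=\E[\Gamma_\alpha^k]$ by Lemma
\ref{lem:gamma}. Lemma \ref{lem:unique} thus shows that $\bm{Y}^*$
always has the same first and second moments as
$\Gamma_\alpha\bm{\Delta}_d$. In particular, for every load vector,
\begin{equation}
\frac{\E[(Y_j^*)^2]}{\E[Y_j^*]}
=\frac{2}{d+1}\cdot\frac{\E[\Gamma_\alpha^2]}{\E[\Gamma_\alpha]}
=\frac{\sigma^2+2cd\,\E[V]}{N+c}.
\label{eq:second}
\end{equation}
For generic load vectors, all moments agree, so that
\begin{equation}
\eps\bm{Y}_0\Rightarrow\Gamma_\alpha\bm{\Delta}_d .
\label{eq:palm}
\end{equation}

It remains to pass from polling epochs to arbitrary times and to
customers. Let $\bm{U}\in\R_+^{N+c}$ denote the stationary workload
vector. It lists the work not yet taken at each queue and the
unfinished work held by each server. Let $B$ have the beta distribution
with parameters $(2,d-1)$, and let $\Theta$ be uniform on $(0,1)$. Our
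main result is as follows.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and $\rho\uparrow c$.
\begin{itemize}
\item[(a)] For every load vector, $\eps|\bm{U}|\Rightarrow\Gamma_{\alpha+1}$,
and the mean system delays satisfy (\ref{eq:mean}).
\item[(b)] For every generic load vector,
\[
\eps\bm{U}\Rightarrow\Gamma_{\alpha+1}\bm{\Delta}_{N+c},
\qquad
\eps D_j\Rightarrow\Gamma_{\alpha+1}B\Big(\Theta+\frac{1-\Theta}{b_j}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bm{\zeta}$ have the time-stationary distribution of
$\bm{\zeta}(t)$. By (\ref{eq:gap}), the inversion formula reads
\begin{equation}
\E[F(\eps\bm{\zeta})]
=\frac{\eps}{\E[V]}\,\E\bigg[\int_0^{g_0}F(\eps\bm{\zeta}(t_0+t))\,\dd t\bigg].
\label{eq:inversion}
\end{equation}
For $0<t<g_0$, $|\bm{\zeta}(t_0+t)|$ lies between $W_1$ and $|\bm{Z}|$.
Lemma \ref{lem:gamma} then gives
\[
\E\big[|\eps\bm{\zeta}|^k\big]
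=\frac{\eps^{k+1}\E[W_0^kg_0]}{\E[V]}+o(1)
\to\frac{\E[\Gamma_\alpha^{k+1}]}{\E[\Gamma_\alpha]}
=\E[\Gamma_{\alpha+1}^k].
\]

We compare $\bm{\zeta}$ with $\bm{U}$. Given $\bm{\zeta}$ and the
phases at the last pollings, $U_j$ ($j\leq N$) is distributed as
$A_j(\zeta_j/b_j)$. Hence $\|U_j-\zeta_j\|_q=O(\eps^{-1/2})$. For a
server, $\zeta_{N+i}-U_{N+i}$ lies between zero and the vacation length
of its current round. The $q$th moment of that length is at most
$(\eps/\E[V])\E[S_0V_0^q]=O(1)$. Thus $\eps(\bm{U}-\bm{\zeta})\to\bm{0}$
in every $L^q$, and $\eps|\bm{U}|\Rightarrow\Gamma_{\alpha+1}$.

Suppose now that the load vector is generic. The limit in
(\ref{eq:palm}) has density $\omega(|\bm{y}|)$, where $\omega(x)$ is
proportional to $x^{\alpha-d}e^{-2x/\sigma^2}$. By (\ref{eq:inversion}),
the limit of $\eps\bm{\zeta}$ is the normalized occupation measure of
the following motion. With probability $p_j$, start on the face
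$\{\zeta_j=0\}$ at a point with density $\omega(|\bm{y}|)$. Then move
with velocity $(b_1,\ldots,b_N,-1,\ldots,-1)$ until a server coordinate
vanishes. This motion preserves the sum of the coordinates. Almost
every point of $\R_+^{N+c}$ is reached from exactly one triple
$(j,\bm{y},t)$, and the Jacobian is $b_j=cp_j$. The limit therefore has
density proportional to $\omega(|\bm{\zeta}|)$, which is that of
$\Gamma_{\alpha+1}\bm{\Delta}_{N+c}$.

Finally, we consider delays, for an arbitrary load vector. The $k$th
moment of $D_j$ is the mean sum of the $k$th powers of the delays in a
round at queue $j$, divided by the mean number of customers in such a
round. Condition on $J_0=j$ and put $x=x_{0,j}$. A customer who arrived
when a fraction $t$ of the preceding interval between pollings of queue
$j$ had elapsed has delay
\begin{equation}
\frac{(1-t)x}{\gamma b_j}+A_j(tx/b_j).
\label{eq:delay}
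\end{equation}
The work and the number of customers arriving by fraction $t$ are $tx$
and $\lambda_jtx/b_j$, up to errors whose suprema over $t\in[0,1]$ have
$L^q$ norms $O(\eps^{-1/2})$. Along any subsequence on which
$\eps\bm{Y}_0$ converges to $\bm{Y}^*$, we obtain
\begin{equation}
\E[(\eps D_j)^k]\to
\frac{\E[(Y_j^*)^{k+1}]}{\E[Y_j^*]}
\int_0^1\Big(t+\frac{1-t}{b_j}\Big)^k\dd t .
\label{eq:delay-moments}
\end{equation}
For $k=1$, (\ref{eq:second}) turns this into (\ref{eq:mean}). In the
generic case, $Y_j^*$ is the product of $\Gamma_\alpha$ and a beta
variable with parameters $(1,d-1)$. The ratio in
(\ref{eq:delay-moments}) then equals $\E[(\Gamma_{\alpha+1}B)^k]$, and
(b) follows by the method of moments.
\end{proof}

\begin{remark}
In a symmetric system, $b_j=c/N$ and (\ref{eq:mean}) becomes
\[
\E[D_j]\sim\frac{\sigma^2/(2c)+(N+c-1)\E[V]}{c-\rho}.
\]
In the vacation term, an extra server counts exactly as much as an
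extra queue. Suppose that arrivals are Poisson and $c$ divides $N$. If
each server instead polls its own $N/c$ queues at random, the
single-server formula \cite{Boxma89,Kleinrock88} gives
$\E[D_j]\sim(\sigma^2/2+N\E[V])/(c-\rho)$. Sharing the servers thus
lowers the heavy-traffic mean delay if and only if
$\E[V]<\E[H_j^2]/(2\E[H_j])$.
\end{remark}

\section{Application to batch-service queues}\label{sec:batch}

As observed in \cite{Takine26}, a gated visit followed by a vacation
can be read as one batch service. In this reading, a server that finds
$k$ customers at queue $j$ processes them together. The processing time
is the sum of $k$ copies of $H_j$ and an overhead $V$, and the whole
batch leaves at its end. This describes $c$ processors serving $N$
classes of jobs that cannot be mixed in a batch. In contrast to
\cite{Inoue21,Takine26}, a server here pays the overhead even when it
finds no customer.

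The polling epochs are the same as before, and only the departure times
change. Let $D_j^{\rm B}$ denote the stationary system delay at queue
$j$.

\begin{theorem}
\begin{itemize}
\item[(a)] In the exponential case of Section \ref{sec:exact}, for every
$\rho<c$,
\[
\E[e^{-sD_j^{\rm B}}]
=\Big(\frac{\mu}{s+\mu}\Big)^2
\frac{\theta_j^2}{(\theta_j+\eta_j(s))(\theta_j+\eta_j(s)+s)},
\qquad
\eta_j(s)=\frac{\gamma\lambda_js}{s+\mu}.
\]
\item[(b)] Under Assumption \ref{ass}, for every load vector,
\[
\lim_{\rho\uparrow c}\,(c-\rho)\E[D_j^{\rm B}]
=\Big(2+\frac1{b_j}\Big)\frac{\sigma^2+2c(N+c-1)\E[V]}{2(N+c)} .
\]
If the load vector is also generic, then
$\eps D_j^{\rm B}\Rightarrow\Gamma_{\alpha+1}B\big(1+(1-\Theta)/b_j\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
In (a), the delay consists of $\widetilde{I}$, the overhead, the
customer's own service time, and the work of the other arrivals in an
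interval of length $\widehat{I}+\widetilde{I}$. Its transform is
\[
\Big(\frac{\mu}{s+\mu}\Big)^2
\E\big[e^{-s\widetilde{I}-\eta_j(s)(\widehat{I}+\widetilde{I})}\big],
\]
and $\widehat{I}$ and $\widetilde{I}$ are independent exponential
variables with rate $\theta_j$. In (b), the last term of
(\ref{eq:delay}) is replaced by $S_0$. Hence (\ref{eq:delay-moments})
holds with the integrand $(1+(1-t)/b_j)^k$, and we conclude as in
Theorem \ref{thm:main}.
\end{proof}

\section{Remarks on other routing rules and non-generic loads}
\label{sec:remarks}

Load-proportional routing enters the heavy-traffic proof through
(\ref{eq:step2}). With other routing probabilities $p'_j$, the factor
$cp'_j/b_j$ does not cancel. The right-hand side of (\ref{eq:entropy})
then acquires a term asymptotic to $m_k\sum_jp'_j\log(p'_j/p_j)$, which
is of order $m_k$. We make no claim for such routing or for cyclic
routing.

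Genericity is used only in Lemma \ref{lem:unique}, and it cannot simply
be dropped there. For example, let $N=c=2$ and $b_1=b_2=1$, and put
\[
\psi(\bm{a})=\sum_{l=1}^3\Big(a_l-\frac{a_1+a_2+a_3}{3}\Big)^3 .
\]
Every solution of (\ref{eq:plane}) has the form $(t+x,t-x,t+y,t-y)$.
Since $\psi$ is odd and invariant under a common shift of its
arguments, both sides of (\ref{eq:functional}) vanish. So
(\ref{eq:functional}) alone does not fix the third moments in this
case. Theorem \ref{thm:main}(a) covers all non-generic load vectors,
including symmetric systems. Whether Theorem \ref{thm:main}(b) also
holds for them is left open, except in the exponential case, where it
follows from Theorem \ref{thm:exact}.

\appendix

\section{Proof of Lemma \ref{lem:stability}}\label{app:stability}

Start from a state with $W_0=w$ at $t_0=0$. Let $\delta=1/(2d)$, and
let $n^*\geq1$ denote the number of pollings in $[0,\delta w]$. Define
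\[
F^*=\max_{n\leq n^*}\bigg|\sum_{m<n}(S_m-V_m-x_{m,J_m})\bigg| .
\]
In each partial sum, the terms with $J_m=j$ add up to $A_j(u)-b_ju$ for
some $u\leq w/b_j+\delta w$. Here $A_j$ is counted from the last
polling of queue $j$ before $t_0$. Hence $\|F^*\|_q\leq C(1+w)^{1/2}$.
By (\ref{eq:WX}),
\begin{equation}
W_n\leq w+F^*+\sum_{m<n}V_m-\eps t_n,\qquad n\leq n^* .
\label{eq:A1}
\end{equation}

Call a vacation \textit{long} if it exceeds $\E[V]/2$. At most
$C(1+\ell)$ rounds with long vacations can start in an interval of
length $\ell$. So $n^*$ and $\sum_{m<n^*}V_m$ have $L^q$ norms at most
$C(1+w)$, and
\begin{equation}
\|W_{n^*}\|_q\leq C(1+w),
\qquad
\E\bigg[\sum_{n<n^*}W_n^{k-1}\bigg]\leq C(1+w)^k .
\label{eq:A2}
\end{equation}

We show that $n^*$ is usually much smaller than $w$. Let $w$ be large,
$M=\lceil w^{1/100}\rceil$, and $L=w^{3/4}$. Outside an event of
probability $O(w^{-q})$ for every $q$, the following hold.
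\begin{itemize}
\item $F^*\leq w^{2/3}$ and $n^*\leq w^2$.
\item Among the first $w^2$ rounds, every vacation is at most $M$, and
any $M$ consecutive rounds include a long vacation and a polling of
each queue.
\end{itemize}
We work on this event. A subinterval of $[0,\delta w]$ of length $\ell$
then contains at most $CM(1+\ell)$ pollings. Also
$S_n\geq x_{n,J_n}-2w^{2/3}$ for $n<n^*$.

Call polling $n<n^*$ \textit{heavy} if $X_n\geq L$, and \textit{light}
otherwise. If polling $n\leq n^*-M$ is heavy, one of the rounds
$n,\ldots,n+M-1$ is longer than $L/(2N)$. At most $Cw/L$ such rounds
start in $[0,\delta w]$. So there are at most $CMw^{1/4}$ heavy
pollings.

To count light pollings, say that a subinterval of $[0,\delta w]$ has
\textit{type $l$} if all pollings in it are made by some fixed set of
$l$ servers. Consider such an interval, with $1\leq l\leq c-1$ and left
endpoint $s$. Add up the $N$ queue coordinates $x_j$ and the remaining
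round lengths of these $l$ servers. This sum grows at rate
$\rho-l\geq1/2$ between pollings and jumps by $S_n-x_{n,J_n}$ at
pollings. At time $t$, it is therefore at least $(t-s)/2-L$.

At a light polling with $t\geq s+8L$, the $l$ remaining lengths thus
total at least $(t-s)/4$. One of the $l$ servers does not poll during
$[t,t+(t-s)/(4c))$, so this part of the interval has type $l-1$. Apply
this repeatedly to the first light polling not yet covered. Each time,
$t-s$ grows by a factor of at least $1+1/(4c)$. So the light pollings
are covered by $[s,s+8L]$ and at most $C\log w$ intervals of type
$l-1$. By induction on $l$, an interval of type $c-1$ contains at most
$CML(\log w)^c$ light pollings.

Some coordinate of $\bm{Y}_0$ is at least $2\delta w$. If it belongs to
a server, then $[0,\delta w]$ has type $c-1$. If it belongs to a queue
and $n^*>M$, one of the first $M$ rounds is longer than $\delta w$, and
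the rest of $[0,\delta w]$ has type $c-1$. In all cases,
$n^*\leq CML(\log w)^c$. Since $t_{n^*}>\delta w$, (\ref{eq:A1}) gives,
for large $w$,
\[
W_{n^*}\leq(1-\delta\eps)w+w^{4/5}.
\]
This is at most $(1-\delta\eps/2)w$ when $w\geq C\eps^{-5}$. Using
(\ref{eq:A2}) on the exceptional event and for smaller $w$, we get
\[
\E[W_{n^*}^k]\leq(1-\delta\eps/2)w^k+C\eps^{-5k}
\quad\mbox{for every initial state}.
\]

Now start from $w=0$ and iterate this construction. We obtain stopping
times $0=n_0<n_1<\cdots$ with $\sup_i\E[W_{n_i}^k]\leq C\eps^{-5k-1}$.
Because $n_i\geq i$, (\ref{eq:A2}) yields
\[
\frac1n\sum_{m<n}\E[W_m^{k-1}]\leq C\eps^{-5k-1},\qquad n=1,2,\ldots .
\]
The transition kernel is weakly continuous. Hence any limit point of
the averaged distributions is stationary and satisfies the stated
moment bounds.

For uniqueness, take two initial states. In each copy of the system,
consider the event that every MAP is in phase 1 at time 1, that the
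work initially waiting or arriving by time 1 is at most $R$, and that
no MAP makes a transition in $[1,T]$. For a large fixed $R$, this event
has positive probability for every $T$. Given the event, once that work
has been served, the servers poll according to independent renewal
processes with increments $V$ and i.i.d.\ choices of queues. As $V$ has
a density, such renewal processes admit an exact coupling
\cite[Chapter VII]{Asmussen03}. Taking $T$ large, we can thus couple
the two copies so that they coincide from time $T$ on with positive
probability. Any two ergodic stationary distributions consequently have
the same long-run averages, and they are equal.

\section{Proof of Lemma \ref{lem:short}}\label{app:short}

Let $\widehat{\Pr}$ denote the probability measure with density
$w_0/m_k$. Under it, the chain keeps its transition kernel for
$n\geq0$, and $W_0\to\infty$ in probability because $m_k\to\infty$. By
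(\ref{eq:weights}), the distributions of the states at steps 0 and 1
differ by $o(1)$ in total variation.

Regard all real coordinates as elements of $[0,\infty]$, and take any
subsequential limit in distribution of
$\{(\bm{\phi}_n,\bm{Y}_n,J_n,S_n,g_n)\}_{n\geq0}$ under $\widehat{\Pr}$.
The limit is a stationary sequence with $W_n=\infty$. We show that
$g_0=\infty$ almost surely in every such limit. This suffices, because
$x_{1,j}\geq\gamma b_jg_0$ then makes $S_1$, and hence $S_0$, tend to
infinity in $\widehat{\Pr}$-probability.

\smallskip
\noindent\textit{An infinite gap is followed by an infinite gap.}
Fix $K$. With $\beta=\min(1,\min_jb_j/2)$ and $S=A_j(x/b_j)+V$, define
\[
\eta(L)=\sup\Pr\big(|S-r|\leq K,\ \max(S,x)\geq\beta L\big),
\]
where the supremum is over $j$, the initial phase, and $x,r\geq0$. Then
$\eta(L)\to0$ as $L\to\infty$. Indeed, $S$ is tight for bounded $x$,
and $\sup_r\Pr(|S-r|\leq K)\to0$ as $x\to\infty$ by the central limit
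theorem.

Before passing to the limit, we count the indices $1\leq n\leq M$ with
$g_{n-1}>L$ and $g_n\leq K$. If the round ending at $t_{n+1}$ started
at $t_n$, then $S_n\leq K$ and $x_{n,J_n}\geq\beta L$. This has
probability at most $\eta(L)$. Otherwise, the rounds ending at $t_n$
and $t_{n+1}$ are both in progress throughout $(t_{n-1},t_n)$. They are
then longer than $L$ and end within $K$ of each other.

For at most $c$ indices $n$, both of these rounds started before $t_0$.
For the other indices, the round that started later is some round
$m\in\{0,\ldots,M-1\}$ with $S_m>L$ and $|S_m-r_{m,i}|\leq K$ for some
$i$. Each $m$ has this property with probability at most
$(c-1)\eta(L)$, and accounts for at most two indices $n$. Therefore
\[
\frac1M\sum_{n=1}^M\widehat{\Pr}(g_{n-1}>L,\ g_n\leq K)
\leq\frac cM+2c\,\eta(L).
\]
Let $\eps\to0$, and then let $M$, $L$, and $K$ tend to infinity in this
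order. In the limit sequence, $\Pr(g_0=\infty,\ g_1<\infty)=0$. By
stationarity, either all $g_n$ are infinite or all are finite, almost
surely.

\smallskip
\noindent\textit{The gaps cannot all be finite.}
The $J_n$ are i.i.d., so every queue is eventually polled. If all gaps
are finite, (\ref{eq:dynamics}) shows that $X_n<\infty$ for all large
$n$. It is thus enough to prove that $\Pr(X_0<\infty)=0$ in the limit.

If $X_0<\infty$, some $r_{0,i}$ is infinite, because $W_0=\infty$. With
the convention $\infty-g=\infty$, the transition kernel extends
continuously to such states and to $\gamma=1$, and the set of such
states is closed under transitions. So on $\{X_0<\infty\}$, the limit
sequence is the embedded chain of a system with load $c$ in which at
most $c-1$ servers ever poll. Let $W_n^{\circ}$ denote the sum of the
finite coordinates of $\bm{Y}_n$. As in (\ref{eq:WX}),
\[
W_n^{\circ}\geq\sum_{m<n}(S_m-x_{m,J_m})+(t_n-t_0).
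\]
Here $t_n\to\infty$, since each round contains a vacation. By the
strong law for the $A_j$, the sum is at least $-o(t_n)$. Hence
$W_n^{\circ}\to\infty$ almost surely on $\{X_0<\infty\}$. But
$\{W_n^{\circ}\}$ is a stationary sequence of finite random variables,
so this event has probability zero.

\end{document}
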